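# Exact minimax constants at the breakdown of oracle efficiency for the autoregressive error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the order $p$ of an autoregression may grow before oracally efficient estimation of its error distribution becomes impossible, and the exact loss at that point. The errors have mean zero, variance at most one, a bounded eighth moment and a $\beta$-Hölder density. The autoregressive polynomial is bounded above and below in modulus on the unit disc. The constants defining this class are fixed and not too small. For $p=o(n)$, some estimator is within $o_p(n^{-1/2})$ of the empirical distribution function of the unobserved errors, uniformly over the class, if and only if $p=o(p_n^*)$. Here $p_n^*=(n\log n)^{1/3}(\log\log n)^{-2/3}$ for $\beta<1/2$, and $p_n^*=n^{\beta/(1+\beta)}\log n$ for $1/2\le\beta\le1$. When $p$ is within a factor $n^{o(1)}$ of $p_n^*$, we find the minimax distance together with its constant. For $\beta<1/2$ it is asymptotic to
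$$(2\pi)^{-1/2}(p/n)^{3/4}(\log\log n)^{1/2}(\log p)^{-1/4},$$
which involves neither $\beta$ nor the constants of the class. For $\beta\ge1/2$ the constant is that of Bohr's inequality for functions with a spectral gap.

## 1. Introduction

Let $X_{1-p},\dots,X_n$ be observed from a stationary AR($p$) process
$$X_t=\phi^T\mathbf X_t+Z_t,\qquad \mathbf X_t=(X_{t-1},\dots,X_{t-p})^T,$$
whose errors $Z_t$ are i.i.d. with mean zero, variance $\sigma^2$, density $f$ and distribution function $F$. An oracle who saw the errors could compute
$$F_n(z)=n^{-1}\sum_{t=1}^n1(Z_t\le z).$$
Write $\|\cdot\|$ for the supremum norm. An estimator $\bar F$ is *oracally efficient* if $\|\bar F-F_n\|=o_p(n^{-1/2})$. It can then serve as the center of a Kolmogorov simultaneous confidence band (SCB) for $F$.

Wang, Liu, Cheng and Yang [20] proved this property for the kernel distribution estimator $\hat F$ based on Yule–Walker residuals. They take $p$ fixed and $f$ Hölder of order $\beta>1/3$. For unsmoothed residuals, results of this kind go back to Boldin [3]; see [13]. Long autoregressions are treated in [14] and [15], under sufficient conditions on the growth of the order. In linear regression, Chen and Lockhart [5] obtain the classical limit of the residual process when $p^3\log^2p/n\to0$ and $f'$ is bounded. Mammen [16] identifies a bias that dominates when $p^2/n\to\infty$. These papers study particular procedures, and do not say what an arbitrary estimator can achieve.

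We ask for the largest order at which the conclusion of [20] can hold, uniformly over a Hölder class, for *some* estimator. We find this order, and near it we find the smallest attainable value of $\|\bar F-F_n\|$ up to a factor $1+o(1)$.

The mechanism is as follows. A residual is an error blurred by nearly normal noise, whose variance is at best $p/(n\mathcal I)$, where $\mathcal I$ is the Fisher information of $f$. Deconvolution recovers $F$ up to a sharp frequency cutoff. If $\beta\ge1/2$, nothing beyond the cutoff can be recovered in the worst case. If $\beta<1/2$, the density may have fine features large enough to reveal $\phi$, and the loss is the height of the largest feature that stays hidden. That height depends on $f$ through $\|f\|/\sqrt{\mathcal I}$. Since $2\|f\|\le\int|f'|\le\sqrt{\mathcal I}$, with equality for the double exponential law, a universal constant results.

Several ideas are borrowed. El Karoui and Purdom [8] proposed deconvolving out-of-sample residuals for the high-dimensional bootstrap, and our kernel is of the type introduced in [19]. The link between exact sup-norm risks and optimal recovery is developed in [7]. Oscillations hidden by an unknown linear form underlie the continuous LWE problem [4]. Truncated second moments give all-or-nothing thresholds in sparse regression in [17].

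Section 2 states the results. Section 3 constructs the estimator, and Section 4 gives the least favorable examples. The proofs are in the Appendix.

## 2. Asymptotic results

Put $[g]_\beta=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^\beta$. Fix $\beta\in(0,1]$, $M\ge2$ and $C_0\ge200$. Let $\mathcal P_p$ be the class of pairs $(\phi,f)$ that satisfy the following conditions.

**(C1)** $[f]_\beta\le M$.

**(C2)** $C_0^{-1}\le|1-\phi_1z-\dots-\phi_pz^p|\le C_0$ for all complex $|z|\le1$.

**(C3)** $EZ_t=0$, $EZ_t^2\le1$ and $EZ_t^8\le C_0$.

Condition (C2) is a uniform version of causality. The lower limits on $M$ and $C_0$ only make room for the examples of Section 4. Define
$$p_n^*=\begin{cases}(n\log n)^{1/3}(\log\log n)^{-2/3},&\beta<1/2,\\ n^{\beta/(1+\beta)}\log n,&\beta\ge1/2.\end{cases}$$
The exact constants are obtained for orders $p=p_n$ in the following range.

**(C4)** $p=p_n^*\,n^{o(1)}$.

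Let $B_\beta$ be the supremum of $\|G\|$ over bounded real $G\in C^1(\mathbb R)$ such that $[G']_\beta\le1$ and the Fourier transform of $G$ vanishes on $(-1,1)$. It is positive and finite, and the Bohr–Favard inequality states that $B_1=\pi^2/8$; see [11]. Put
$$\tau=(p/n)^{1/2},\qquad h_n=\tau\{\log(1/\tau)\}^{-1/2},\qquad b_n=\log\log n,$$
$$r_n=\begin{cases}\{p\,h_nb_n/(2\pi n)\}^{1/2},&\beta<1/2,\\ B_\beta Mh_n^{1+\beta},&\beta\ge1/2.\end{cases}$$

**Theorem 1.** *Under (C4), for every $\delta>0$ there is an estimator $\check F$ such that*
$$\sup_{\mathcal P_p}P\{\|\check F-F_n\|>(1+\delta)r_n\}\to0.$$

No estimator does better, even at a single point.

**Theorem 2.** *Under (C4), for every $\delta\in(0,1)$,*
$$\liminf_{n\to\infty}\ \inf_{\bar F}\ \sup_{\mathcal P_p}P\{|\bar F(0)-F_n(0)|>(1-\delta)r_n\}\ge1/2,$$
*where the infimum is over all estimators. The same holds with $F$ in place of $F_n$.*

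On the scale of the Kolmogorov statistic, (C4) gives
$$\sqrt n\,r_n\sim\begin{cases}3^{1/4}(2\pi)^{-1/2}(p/p_n^*)^{3/4},&\beta<1/2,\\ B_\beta M\{2(1+\beta)p/p_n^*\}^{(1+\beta)/2},&\beta\ge1/2.\end{cases}\tag{2.1}$$
For Lipschitz densities this is $\pi^2Mp/(2\sqrt n\log n)$. If in addition $p/p_n^*\to\infty$, then $r_n$ is also the exact minimax error, in the same sense, for estimating $F$ itself.

**Corollary 1.** *Let $p=o(n)$. There is an estimator that is oracally efficient uniformly over $\mathcal P_p$ if and only if $p=o(p_n^*)$.*

Let $L_{1-\alpha}$ be the $(1-\alpha)$ quantile of the Kolmogorov distribution.

**Corollary 2.** *If $p=o(p_n^*)$, the band of half-width $L_{1-\alpha}/\sqrt n$ around the estimator of Corollary 1 has coverage tending to $1-\alpha$ uniformly over $\mathcal P_p$. Under (C4), the SCB*
$$\check F(z)\pm\{L_{1-\alpha}/\sqrt n+(1+\delta)r_n\},\qquad z\in\mathbb R,$$
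*has worst-case coverage at least $1-\alpha-o(1)$, while every band of half-width $(1-\delta)r_n$ has worst-case coverage at most $1/2+o(1)$.*

For $\beta<1$, the estimator of [20] does not attain these limits.

**Proposition 1.** *Assume (C4) and $\beta<1$. Let $\hat F$ be the empirical distribution function of the Yule–Walker residuals, smoothed by any probability kernel with any nonrandom bandwidth, or left unsmoothed. For some $c>0$,*
$$\sup_{\mathcal P_p}P\{\|\hat F-F_n\|\ge c\tau^{1+\beta}\}\to1.$$

This error exceeds $r_n$ by a power of $n$ when $\beta<1/2$, and by a power of $\log n$ when $1/2\le\beta<1$.

## 3. Implementation

Fix $\delta\in(0,1/5)$, and write $\mathcal Fg(\lambda)=\int e^{i\lambda x}g(x)\,dx$. From now on, a *kernel* is a real Schwartz function $K$ with $\int K=1$, $\int xK(x)\,dx=0$ and $\mathcal FK$ supported in $[-1,1]$. For a bandwidth $h=ah_n$, let $K_h=h^{-1}K(\cdot/h)$ and
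$$\kappa(x)=1(x\ge0)-\int_{-\infty}^xK_h,\qquad H=F-F*K_h=f*\kappa .$$
Since $\int\kappa=0$, we have $\|H\|\le Ch^{1+\beta}$.

*Step 0: tuning.* If $\beta\ge1/2$, take $a=1+\delta$ and the kernel of Lemma A.1(ii).

If $\beta<1/2$, take an even kernel with $0\le\mathcal FK\le1$ and $\mathcal FK=1$ on $[-1+\delta,1-\delta]$. Fix finitely many scores $\chi(x)=\tanh\{(x-z_0)/\eta\}$ such that
$$\max_\chi E\chi'(Z_t)\ge(2-\delta)\|f\|$$
throughout the class. This is possible because $\chi'/2$ is a probability density concentrated near $z_0$, while the densities $f$ are equicontinuous, satisfy $\|f\|\ge c$, and have their modes in a fixed compact set.

Select the score that maximizes the average $\hat\mu$ of $\chi'$ over the least squares residuals. Let $a$ be the smallest integer power of $1+\delta$ that is at least $(1+\delta)/\hat\mu$.

*Step 1: pilot estimates.* Divide $\{1,\dots,n\}$ into $\lceil4/\delta\rceil$ consecutive blocks of nearly equal length. For a block $B$, the training set consists of the $m$ times at distance more than $n^{3/4}$ from $B$. Then $n/m\le1+\delta/2$ for large $n$.

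Write "av" for the average over the training set, and put $\hat\Gamma=\operatorname{av}\mathbf X_t\mathbf X_t^T$. Let $\phi^\circ$ and $Z_t^\circ$ be the least squares estimate and residuals on this set. If $\beta\ge1/2$, put $\hat\phi_B=\phi^\circ$ and $\hat V=\operatorname{av}(Z_t^\circ)^2$. If $\beta<1/2$, put $\hat\mu_0=\operatorname{av}\chi(Z_t^\circ)$, $\hat\mu_1=\operatorname{av}\chi'(Z_t^\circ)$ and
$$\hat\phi_B=\phi^\circ+(\hat\mu_1\hat\Gamma)^{-1}\operatorname{av}\{\chi(Z_t^\circ)-\hat\mu_0\}\mathbf X_t,\qquad \hat V=\hat\mu_1^{-2}\operatorname{av}\{\chi(Z_t^\circ)-\hat\mu_0\}^2 .$$
The latter is a smoothed one-step quantile autoregression at the mode. In both cases put $\hat v_B=\hat Vp/m$.

*Step 2: deconvolution.* Define $\Psi_B$ by $\Psi_B(-\infty)=0$ and $\mathcal F(\Psi_B')(\lambda)=\mathcal FK(h\lambda)e^{\hat v_B\lambda^2/2}$. Put
$$\hat F_L(z)=n^{-1}\sum_B\sum_{t\in B}\Psi_B(z-X_t+\hat\phi_B^T\mathbf X_t).$$
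If $\beta\ge1/2$, set $\check F=\hat F_L$.

*Step 3: fine features, for $\beta<1/2$.* For $b,u\in\mathbb R^p$, define
$$\hat H_b(z)=n^{-1}\sum_{t=1}^n\kappa(z-X_t+b^T\mathbf X_t),\qquad \hat T_ug(z)=n^{-1}\sum_{t=1}^ng(z+u^T\mathbf X_t).$$
All searches run over the lattice $n^{-3}\mathbb Z^p$. Let $\hat b$ maximize $\|\hat H_b\|$ within distance $\tau b_n$ of the full-sample least squares estimate.

If $\|\hat H_{\hat b}\|\le(1+4\delta)r_n$, set $\check F=\hat F_L$. Otherwise let $\mathcal B$ be the ball of radius $hb_n$ around $\hat b$, let $\check b\in\mathcal B$ minimize
$$J(b)=\max_{b'\in\mathcal B}\|\hat H_{b'}-\hat T_{b'-b}\hat H_b\|,$$
and set $\check F=\hat F_L+\hat H_{\check b}$.

The construction uses knowledge of the class. Step 3 is an exhaustive search, and we make no claim that it is computationally efficient.

## 4. Least favorable examples

Let $f_0$ be a symmetric density with score $s=-f_0'/f_0$ and information $\mathcal I=\int s^2f_0$. Let $G$ be a real Schwartz function whose Fourier transform has compact support in $\{|\lambda|\ge1\}$. Let $G_2$ be the Schwartz function with $G_2''=G$. Let $\vartheta$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. With $h=ah_n$, put
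$$f_\pm(x)=f_0(x)\pm\rho h^2\frac{d^3}{dx^3}\{\vartheta(x)G_2(x/h)\},\qquad \Lambda=\frac{n\rho^2\|G'\|_2^2}{hf_0(0)}.$$
The perturbation leaves the mass, mean and variance unchanged. Up to errors smaller than every power of $n$, the distribution functions are $F_\pm=F_0\pm\rho G(\cdot/h)$, and the same holds for their first two derivatives. We assume (C4) and fix $\delta\in(0,1/5)$.

### 4.1. Near the normal law, for $\beta\ge1/2$

Take $f_0$ standard normal, $a=1-\delta$, $G$ from Lemma A.1(i), and $\rho=(1-\delta)Mh^{1+\beta}$. The perturbation tends to zero uniformly and has Hölder seminorm at most $(1-\delta)M+o(1)$. Also $[f_0]_\beta\le1$.

For $\beta<1$, the Hölder quotients of $f_0$ are small at short distances, and those of the perturbation are $o(1)$ at distances bounded away from zero. For $\beta=1$, $f_0'$ is small near the origin, and the derivative of the perturbation is $o(1)$ elsewhere. Thus (C1) holds for large $n$. Finally, $\Lambda\le Cnh^2=o(p)$.

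### 4.2. Near the double exponential law, for $\beta<1/2$

Take $f_0(x)\propto\exp(-2\sqrt{x^2+\eta^2})$. Then $|s|\le2$, $f_0\le1$ and $[f_0]_\beta\le2^\beta<M$. As $\eta\to0$, we have $f_0(0)\to1$ and $\mathcal I\to4$, while the second and eighth moments tend to $1/2$ and $157.5$.

The function with Fourier transform $\pi\lambda^{-2}1(|\lambda|\ge1)$ has $G(0)=1$ and $\|G'\|_2^2=\pi$. By approximation, we can fix a small $\eta$, a number $a<\mathcal I^{-1/2}$, and a function $G$ of the required kind with
$$G(0)=1,\qquad \|G'\|_2^2/\{af_0(0)\}\le2\pi(1+\delta).$$
Put $\rho=(1-\delta)r_n$. Since $\rho h^{-1-\beta}\to0$, (C1) holds for large $n$.

In both examples, $f_\pm$ are eventually densities satisfying (C1) and (C3), and
$$a^2\mathcal I<1,\qquad \rho G(0)\ge(1-\delta)^4r_n,\qquad \Lambda=\tau^{-1}n^{o(1)},\qquad \Lambda\le(1-\delta)pb_n .\tag{4.1}$$

**Lemma 1.** *In either example there is a prior on coefficients satisfying (C2) under which the marginal laws of the sample, with error densities $f_+$ and $f_-$, have total variation distance tending to zero.*

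## Appendix: Proofs

### A.1. Preliminaries

Condition (C4) is in force except in the proofs of the corollaries. All statements are uniform over $\mathcal P_p$. Constants $c,C>0$ may depend on the class and on $\delta$. For vectors, $|\cdot|$ is the Euclidean norm, and for matrices, $\|\cdot\|$ is the operator norm.

We write $U\lesssim y$ if $|U|\le n^{o(1)}y$ with probability tending to one. A quantity is *negligible* if it is $\lesssim n^{-k}$ for every $k$. Put $e_n=n^{-1/6}$ if $\beta<1/2$, and $e_n=n^{-1/8}$ otherwise. Then $r_n=n^{-1/2+o(1)}$, $n^{-1/3}\lesssim\tau\lesssim n^{-1/4}$, and
$$p^{-1/2}+\tau^{1/2}+p^{3/4}n^{-1/2}\lesssim e_n,\qquad \tau^{3/2}e_n\lesssim n^{-1/2},\qquad \tau^{1+\beta}e_n\lesssim n^{-1/2-c}.\tag{A.1}$$

By (C1)–(C3), $\|f\|$, $\sigma^2$ and the eigenvalues of $\Gamma=E\mathbf X_t\mathbf X_t^T$ lie in $[c,C]$. Also $\|u^T\mathbf X_t\|_8\le C|u|$.

Bernstein's inequality for polynomials shows that the polynomial in (C2) has modulus at least $1/(2C_0)$ on $|z|\le1+c/p$. Hence $X_t=\sum_{j\ge0}\psi_jZ_{t-j}$ with $|\psi_j|\le Ce^{-cj/p}$. Put
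$$\ell=\lceil p\log^2n\rceil,\qquad X_t'=\sum_{j<\ell}\psi_jZ_{t-j}.$$
Then $\|X_t-X_t'\|_8$ is negligible, and the vectors $\mathbf X_t'$ are $2\ell$-dependent.

We use three standard inequalities.

* *Freedman* [10]. Consider a martingale with increments bounded by $b$. The event that its predictable variation is at most $v$ and its modulus exceeds $\sqrt{2vy}+by$ has probability at most $2e^{-y}$.
* *Bernstein, applied to independent subsequences.* Consider an average of order $n$ centered $2\ell$-dependent terms, bounded by $b$ and with variance at most $v$. Its modulus exceeds $C(\sqrt{v\ell y/n}+b\ell y/n)$ with probability at most $C\ell e^{-y}$.
* *Whittle* [21]. Under (C3), the $L^4$ norm of a centered quadratic form in the errors is at most $C$ times the Frobenius norm of its matrix.

Each empirical process below is a monotone function of $z$ plus a function whose Lipschitz constant is polynomial in $n$. It is $O_p(n^{-1})$ on $|z|>n^2$. Its supremum therefore reduces, with error $O_p(n^{-1})$, to a maximum over a grid of polynomial size.

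**Lemma A.1.** (i) *There is a real Schwartz function $G$, with $\mathcal FG$ compactly supported in $\{|\lambda|\ge1\}$, such that $[G']_\beta\le1$ and $G(0)\ge(1-\delta)B_\beta$.*

(ii) *There is a kernel for which $\|H\|\le(1+\delta)B_\beta Mh^{1+\beta}$ whenever (C1) holds.*

*Proof.* By scaling, take $h=M=1$. If $\mathcal FK$ is supported inside $(-1,1)$, every $G$ in the definition of $B_\beta$ equals $G'*\kappa$. This shows that $B_\beta<\infty$.

(i) Translate a nearly extremal $G$ and choose its sign so that $G(0)$ is close to $B_\beta$. Convolve it with a narrow band-limited probability density. Then multiply by $\omega(\epsilon x)$, where $\omega$ is a real band-limited Schwartz function with $|\omega|\le\omega(0)=1$. Since $G$ and $G'$ are bounded, the seminorm of the derivative grows by $O(\epsilon^\beta)$. The spectral gap shrinks by $O(\epsilon)$. Rescaling gives (i).

(ii) The set $\{g:g(0)=0,\ [g]_\beta\le1\}$ is convex and compact under locally uniform convergence. The quantity $(g*\kappa)(0)$ is continuous and linear in $g$, and affine in $K$. The minimax theorem [9] gives
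$$\inf_K\max_g(g*\kappa)(0)=\max_g\inf_K(g*\kappa)(0).$$
One may add to $\kappa$ any real Schwartz function $k$ with $\int k=0$ and spectrum in $[-1,1]$. This space is translation invariant, so a maximizer on the right satisfies $g*k=0$ for all such $k$. In particular $g*K'=0$.

The bounded function $G=g*\kappa$ has $G'=g-g*K$, which differs from $g$ by a constant. For every Schwartz $k$ with spectrum in $[-1,1]$, we also have $G*k=g*(\kappa*k)=0$. Hence $G(0)\le B_\beta$. ∎

**Lemma A.2.** *On a training set, or on the full sample, $\|\hat\Gamma-\Gamma\|\lesssim e_n$.*

*Proof.* For an interval $I$ of length $k$, put $Y_t=X_t1(t\in I)$ and $\Gamma_I=\sum_{t\in\mathbb Z}\mathbf Y_t\mathbf Y_t^T$. This matrix is Toeplitz, so $\|\Gamma_I-E\Gamma_I\|\le\sup_x|D(x)|$, where
$$D(x)=\sum_{s,t\in I,\ |s-t|<p}(X_sX_t-EX_sX_t)\cos\{(s-t)x\}.$$
Whittle's inequality gives $\|D(x)\|_4\le C\sqrt{pk}$. Nikolskii's inequality $\sup D^4\le Cp\int_0^{2\pi}D^4$ then gives $\sup|D|=O_p(p^{3/4}k^{1/2})$. The squared autocovariances have a bounded sum, so $\|E\Gamma_I-k\Gamma\|\le Cp^{3/2}$. Hence
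$$\|\Gamma_I-k\Gamma\|=O_p(p^{3/4}k^{1/2}+p^{3/2}).\tag{A.2}$$

For $I=[t_1-p,t_2-1]$, the matrix $\Gamma_I-\sum_{t=t_1}^{t_2}\mathbf X_t\mathbf X_t^T$ lies between $0$ and $\Gamma_{I'}+\Gamma_{I''}$. Here $I'$ and $I''$ are the first and last $p$ times of $I$. By (A.2), its norm is $O_p(p^{3/2})$. A training set consists of at most two intervals, so (A.1) finishes the proof. ∎

### A.2. Proof of Theorem 1

Lemma A.2 shows that least squares estimates have error $O_p(\tau)$. For $\beta<1/2$, it follows that with probability tending to one the selected pair $(\chi,a)$ satisfies
$$aE\chi'(Z_t)\ge1+\delta/2,\qquad 2a\|f\|\le1+4\delta.\tag{A.3}$$
Since $E\chi'\le2\|f\|$, these inequalities confine $a$ and $E\chi'$ to $[c,C]$. Only boundedly many pairs satisfy them. By a union bound, we may treat the pair as nonrandom and assume (A.3).

For the least squares pilot, put $\xi_t=Z_t$. For the one-step pilot, put $\xi_t=\{\chi(Z_t)-\mu_0\}/\mu_1$, where $\mu_0=E\chi(Z_t)$ and $\mu_1=E\chi'(Z_t)$. In both cases $V=E\xi_t^2$ satisfies $(1+\delta)V\le a^2$. The next two lemmas also cover the least squares pilot with $a=1+\delta$ when $\beta<1/2$, and they hold for any fixed kernel.

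Fix a block $B$, and write
$$W_t=(\hat\phi_B-\phi)^T\mathbf X_t=\sum_{j\ge1}d_jZ_{t-j}.$$

**Lemma A.3.** *We have $\hat V-V\lesssim\tau$, and*
$$\sigma^2\sum_jd_j^2-\hat v_B\lesssim e_n\tau^2,\qquad \sum_j|d_j|^3\lesssim e_n\tau^3,\qquad |B|^{-1}\sum_{t\in B}W_t\lesssim e_n\tau^2.$$

*Proof.* Since $\operatorname{av}(Z_t^\circ-Z_t)^2=O_p(\tau^2)$, the estimates $\hat V$, $\hat\mu_0$ and $\hat\mu_1$ have errors $O_p(\tau)$. Put $S=\operatorname{av}\xi_t\mathbf X_t$, so that $|S|=O_p(\tau)$. We first show that
$$|\hat\phi_B-\phi-\Gamma^{-1}S|\lesssim e_n\tau.\tag{A.4}$$
For least squares this follows from Lemma A.2.

For the one-step pilot, $p=n^{1/3+o(1)}$. Whittle's inequality on $O(n/p)$ windows of length $2p$ gives $\max_t|\mathbf X_t|^2\lesssim p+(n/p)^{1/4}p^{1/2}\lesssim p$. With $u=\phi^\circ-\phi$, Taylor's formula gives
$$\operatorname{av}\{\chi(Z_t^\circ)-\hat\mu_0\}\mathbf X_t=\mu_1(S-\hat\Gamma u)-(\hat\mu_0-\mu_0)\operatorname{av}\mathbf X_t-\operatorname{av}\{\chi'(Z_t)-\mu_1\}\mathbf X_t\mathbf X_t^Tu+Q.$$
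The second term is $O_p(\tau^2)$. The matrix in the third term is a martingale average with Frobenius norm $O_p(p/\sqrt n)$. The remainder satisfies
$$|Q|\le C\|\hat\Gamma\|\,|u|^2\max_t|\mathbf X_t|\lesssim\tau p/\sqrt n.$$
As $p/\sqrt n\lesssim e_n$, (A.4) follows.

Next put $U_t=\Gamma^{-1/2}\mathbf X_t$, and let $N_t$ be the sum of $\xi_sU_s$ over training times $s\le t$. Summing over the training set,
$$m^2S^T\Gamma^{-1}S=V\sum|U_t|^2+\sum(\xi_t^2-V)|U_t|^2+2\sum\xi_tU_t^TN_{t-1}.$$
By Lemma A.2, the first term differs from $Vmp$ by $\lesssim e_nnp$. The second is $O_p(p\sqrt n)$.

Since $\mathbf X_t'$ is independent of $N_{t-2\ell}$, we have $E(U_t^TN_{t-2\ell})^2\le Cnp$. The Cauchy–Schwarz and Burkholder inequalities give $E\{U_t^T(N_{t-1}-N_{t-2\ell})\}^2\le Cp^2\ell$. The third term, a martingale, is therefore $O_p(n\sqrt p+p\sqrt{n\ell})\lesssim e_nnp$. As $\sigma^2\sum d_j^2=(\hat\phi_B-\phi)^T\Gamma(\hat\phi_B-\phi)$, this and (A.4) prove the first bound.

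The part of $d_j$ due to $\Gamma^{-1}S$ has the form $v_j^TS$, with nonrandom $|v_j|\le C$ and $\sum|v_j|^2\le Cp$. Burkholder's inequality gives
$$\sum_jE|v_j^TS|^3\le Cpn^{-3/2}=Cp^{-1/2}\tau^3.$$
The remaining part of $(d_j)$ has $\ell^2$ norm $\lesssim e_n\tau$. This proves the second bound.

Finally, the mean of $\mathbf X_t$ over $B$ has norm $O_p(\tau)$. Up to negligible terms it is independent of $S$, whose covariance matrix has norm $O(1/n)$. Its inner product with $\Gamma^{-1}S$ is thus $O_p(\tau/\sqrt n)=O_p(p^{-1/2}\tau^2)$. Together with (A.4), this proves the third bound. ∎

**Lemma A.4.** $\|\hat F_L-F_n+H\|\lesssim n^{-1/2-c}$.

*Proof.* Fix $B$ and drop it from the notation. By Lemma A.3, $\hat v/h^2\le(1-c)\log(1/\tau)$ with probability tending to one. Hence $A=e^{\hat v/(2h^2)}\le\tau^{-1/2+c}$. Integration by parts in the Fourier inversion formula gives, uniformly in $x$,
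$$\|\Psi'\|_1\lesssim A,\qquad |\Psi(x)-1(x\ge0)|\lesssim A(1+|x|/h)^{-2}.$$

The residuals on $B$ are $Z_t-W_t$. Replace $X$ by $X'$ in $\hat\phi_B$, $\hat v$ and $W_t$. The effect is negligible, because with probability tending to one all the maps involved have local Lipschitz constants polynomial in $n$.

Now condition on the errors outside $B$ and the $2\ell$ times preceding it. Then $\hat\phi_B$ and $\hat v$ are fixed. On $B$, the sequence $W_t$ is predictable, stationary and $2\ell$-dependent, with $\|W_t\|_8\lesssim\tau$. Put $D=F*\Psi'$. The contribution of $B$ to $\hat F_L-F_n+H$ is $|B|/n$ times the sum of
$$I_1=|B|^{-1}\sum_{t\in B}\{\Psi(z-Z_t+W_t)-1(Z_t\le z)-D(z+W_t)+F(z)\},$$
$$I_2=|B|^{-1}\sum_{t\in B}\{D(z+W_t)-ED(z+W_t)\},\qquad I_3=ED(z+W_t)-F*K_h(z).$$

The summands of $I_1$ are martingale differences of size $\lesssim A$. Their average conditional variance is $\lesssim A^2h+\tau\lesssim n^{-c}$. Freedman's inequality gives $\|I_1\|\lesssim n^{-1/2-c}$.

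In $I_2$, expand $D$ to first order at $z$, noting that $\|D'\|+[D']_\beta\lesssim A$. By Lemma A.3, the linear term contributes $\lesssim Ae_n\tau^2$. The remainder is $\lesssim A|W_t|^{1+\beta}$, uniformly in $z$. By the eighth moment bound, its part on $|W_t|>\tau n^{1/8}$ contributes $\lesssim A\tau^{1+\beta}n^{-3/4}$. Bernstein's inequality bounds the other part by
$$\lesssim A\tau^{1+\beta}(\tau+n^{1/4}\tau^2)\lesssim A\tau^{2+\beta}.$$
By (A.1), $\|I_2\|\lesssim n^{-1/2-c}$.

Let $\varphi=\mathcal Ff$. Then $I_3=F*k_h$, where
$$\mathcal Fk=(e^{\omega}-1)\mathcal FK,\qquad \omega(\lambda)=\frac{\hat v\lambda^2}{2h^2}+\sum_j\log\varphi(-d_j\lambda/h).$$
Lemma A.3 gives $\max_j|d_j|/h\to0$. For small $t$ and $i\le3$, the $i$th derivative of $\log\varphi(t)+\sigma^2t^2/2$ is $O(|t|^{3-i})$. By Lemma A.3 again, $\omega$ and its first three derivatives are $\lesssim e_n$ on $[-1,1]$.

The Plancherel and Cauchy–Schwarz inequalities now give $\int(1+x^2)|k|\lesssim e_n$. Also $\int k=\int xk=0$, because $\omega(0)=\omega'(0)=0$. Hence $\|I_3\|\lesssim e_nh^{1+\beta}$, and (A.1) applies. ∎

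If $\beta\ge1/2$, Lemmas A.1(ii) and A.4 give $\|\check F-F_n\|\le\{(1+\delta)^3+o_p(1)\}r_n$. This proves Theorem 1 in that case, since $\delta$ is arbitrary.

For the rest of this subsection, let $\beta<1/2$. Put $T_ug(z)=Eg(z+u^T\mathbf X_t)$ and
$$\Omega(R)=\sup_{|u|\le R}\|\hat H_{\phi+u}-T_uH\|.$$

**Lemma A.5.** *We have $\sup_{|u|\le1}\|\hat T_uH-T_uH\|\lesssim n^{-1/2-c}$. For $h\le R\le1$, with probability tending to one,*
$$\Omega(R)\le\{1+o(1)\}\{2\|f\|\,\|\kappa\|_2^2\,p\log(3Rb_n/h)/n\}^{1/2}.$$

*Proof.* The function $H$ has a bounded Lipschitz constant. Replace $X$ by $X'$, and apply Bernstein's inequality with $y=Cp\log n$ on an $n^{-3}$-net of the unit ball. The first supremum is then $\lesssim\|H\|p/\sqrt n\lesssim n^{-1/2-\beta/3}$.

It remains to bound the martingale average $\hat H_{\phi+u}-\hat T_uH$. Take nets of the ball $|u|\le R$ with meshes $\eta_j=2^{-j}h/b_n$ and sizes at most $(3R/\eta_j)^p$. Stop when $\eta_j\le n^{-3}$. Link each net point to a nearest point of the preceding net. Put $y_j=p\log(3R/\eta_j)+C\log n$.

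On the first net, the conditional variances are at most $\|f\|\|\kappa\|_2^2$. Freedman's inequality gives the bound
$$\{2\|f\|\|\kappa\|_2^2\,y_0/n\}^{1/2}+Cy_0/n.$$
Since $\kappa$ is bounded and has bounded variation, $\|\kappa(\cdot+w)-\kappa\|_2^2\le C|w|$. On the event $\|\hat\Gamma\|\le C$, a link at level $j$ therefore has average conditional variance at most $C\eta_j$. The links contribute at most
$$C\sum_j\{(\eta_jy_j/n)^{1/2}+y_j/n\}\le C\{hy_0/(nb_n)\}^{1/2}+Cp(\log n)^2/n .$$
This is of smaller order than the first bound, since $\|\kappa\|_2^2\asymp h$.

Passing from $u$ to the last net moves every $u^T\mathbf X_t$ by $O_p(n^{-2})$. Since $\kappa$ is a monotone function plus a function with Lipschitz constant $C/h$, this change is absorbed by a shift in $z$. ∎

The next proof uses the Ball–Nazarov device for products of characteristic functions; see [18]. Part (ii) is a strong converse inequality in the sense of [6].

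**Lemma A.6.** (i) *For each $\epsilon>0$ there is $C$ such that $\|T_uH\|\le\epsilon\|H\|$ whenever $|u|\ge Ch$.*

(ii) *For all $u$, $\|H-T_uH\|\le C\|H-T_{-u}T_uH\|$.*

*Proof.* The variable $Z_1-Z_2$ has a bounded density and lies in $[-2,2]$ with probability at least $1/2$. The set $\{|x|\le2:1-\cos tx\le\eta\min(t^2,1)\}$ has measure $O(\sqrt\eta)$. Taking $\eta$ small gives
$$|\varphi(t)|\le\exp\{-c\min(t^2,1)\}.\tag{A.5}$$
Also $\|f(\cdot+w)-f\|_2^2\le2M|w|^\beta$. Averaging over $w$ and using Plancherel's identity gives $\int_{|t|>y}|\varphi|^2\le Cy^{-\beta}$.

For $u\ne0$, write $-u^T\mathbf X_t=\gamma\sum_j a_jZ_{t-j}$, where $\sum a_j^2=1$ and $\gamma\asymp|u|$. Let $q$ and $\nu$ be the density and characteristic function of $\sum_j a_jZ_{t-j}$. Then $\nu$ also satisfies (A.5). By the inequality of arithmetic and geometric means,
$$|\nu(\lambda)|^2\le\sum_{a_j\ne0}a_j^2|\varphi(a_j\lambda)|^{2/a_j^2}.$$
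For $0<x\le1$,
$$\int_{|\lambda|>y}|\varphi(x\lambda)|^{2/x^2}d\lambda\le\int_{|\lambda|>y}e^{-2c\lambda^2}d\lambda+x^{-1}e^{-2c(x^{-2}-1)}\int_{|t|>xy}|\varphi|^2 .$$
The right side is bounded, and tends to zero uniformly in $x$ as $y\to\infty$. Thus $\|\nu\|_2\le C$, and the $L^2$ tails of $\nu$ are uniformly small.

(i) It follows that $\|q-q*K_\eta\|_2\to0$ uniformly as $\eta\to0$. Since $q$ has bounded variance, the same holds in $L^1$. Now $H*K_{2h}=0$, so
$$\|T_uH\|\le\|H\|\,\|q-q*K_{2h/\gamma}\|_1 .$$

(ii) Put $\omega=(1-\nu)/(1-|\nu|^2)$. Because the mean is zero and the third moment is bounded, $(1-\nu)/\lambda^2$ and $(1-|\nu|^2)/\lambda^2$ are bounded together with their first derivatives. By (A.5) for $\nu$, $|\omega|+|\omega'|\le C$ on $\mathbb R$.

In the identity $\omega=1-\nu+\omega|\nu|^2$, the last term and its derivative are bounded by $C|\nu|$. That term is therefore the Fourier transform of a function with $L^1$ norm at most $C$. So $\omega$ is the transform of a measure of total variation at most $C$. After rescaling by $\gamma$, convolution with this measure maps $H-T_{-u}T_uH$ to $H-T_uH$. ∎

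*Proof of Theorem 1 for $\beta<1/2$.* By Plancherel's identity, $\|\kappa\|_2^2\le h/\{\pi(1-\delta)\}$. Also $\log(6\tau b_n^2/h)\sim b_n/2$. Lemma A.5 and (A.3) give, with probability tending to one,
$$\Omega(2\tau b_n)\le(1+3\delta)r_n,\qquad \Omega(2hb_n)=o(r_n).$$
The map $u\mapsto T_uH$ is Lipschitz. We may therefore treat $\phi$ as a lattice point, at a cost of $O(n^{-2})$. With probability tending to one it belongs to the first search ball, and then
$$\|H\|\le\|\hat H_{\hat b}\|+o(r_n).$$
If the threshold in Step 3 is not exceeded, Lemma A.4 gives $\|\check F-F_n\|\le\{1+4\delta+o(1)\}r_n$.

If it is exceeded, then
$$\|T_{\hat b-\phi}H\|\ge\|\hat H_{\hat b}\|-(1+3\delta)r_n>(\delta/2)\|\hat H_{\hat b}\|\ge(\delta/4)\|H\|.$$
Lemma A.6(i) gives $|\hat b-\phi|\le Ch$. Hence $\phi\in\mathcal B$, and all of $\mathcal B$ lies within $2hb_n$ of $\phi$.

The operators $T_u$ and $\hat T_u$ are commuting contractions. By Lemma A.5, uniformly on $\mathcal B$,
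$$J(\phi+u)=\max_{\phi+u'\in\mathcal B}\|T_{u'}H-T_{u'-u}T_uH\|+o(r_n).$$
In particular $J(\check b)\le J(\phi)=o(r_n)$. Taking $u=\check b-\phi$ and $u'=0$ gives $\|H-T_{-u}T_uH\|=o(r_n)$. Lemma A.6(ii) then yields $\|\hat H_{\check b}-H\|=o(r_n)$. By Lemma A.4, $\|\check F-F_n\|=o(r_n)$ in this case. Since $\delta$ is arbitrary, the theorem follows. ∎

### A.3. Proof of Lemma 1

Let $f_1$ be either of $f_\pm$, with the sign absorbed into $G$. It suffices to compare $f_1$ with $f_0$. Here $\sigma^2$ is the variance of $f_0$. Fix $\epsilon\in(0,\delta/2)$ with $(1-\epsilon)^3>a^2\mathcal I$, and take the prior
$$\phi\sim N\{0,(\epsilon\mathcal I\sigma^2n)^{-1}I_p\}.$$
Call $u\in\mathbb R^p$ *flat* if
$$\sup_{|z|\le1}\Big|\sum_ju_jz^j\Big|\le\tau\log n,\qquad \max_j|u_j|\le n^{-1/2}\log n.$$
Convolution with a flat vector has norm at most $\tau\log n$ on $\ell^2$. By Gaussian tail bounds on a grid, a $N(0,CI_p/n)$ vector is flat with probability tending to one. Flat vectors satisfy (C2) for large $n$. We condition the prior on flatness at the end, which changes distances by $o(1)$.

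*Step 1: initial values.* Start the recursion from zero at time $-n_0$, where $n_0=\lceil n^{3/4}\rceil$. For flat $\phi$, the state at time $-p$ differs negligibly from the stationary state driven by the same errors. Since $\|f_j'\|_1$ is at most polynomial in $n$, the conditional laws of the subsequent observations differ negligibly in total variation.

We may thus use the process started from zero, and reveal all $N=n+n_0\sim n$ of its values. Let $P_j$, $j=0,1$, be the joint law of $\phi$ and these values when the errors have density $f_j$.

*Step 2: a model in which small observations are not used as regressors.* Put
$$w=n^{-0.24},\qquad \tilde X_t=X_t1(|X_t|>w),\qquad \mathcal T=\{t>-n_0:|X_t|\le w\}.$$
Note that $w/\tau$ grows like a power of $n$. Let $\bar f$ equal $f_0$ outside $[-w,w]$, and equal the average of $f_0$ over that interval inside it. Let $g$ be the $2w$-periodization of $\rho G'(x/h)/\{hf_0(0)\}$. It has mean zero, and $\|g\|\to0$. Define
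$$q_j(x\mid m)=\bar f(x)\exp\{m\,s(x)1(|x|>w)-\mathcal Im^2/2\}\,\{1+j\,g(x-m)1(|x|\le w)\}.$$
Let $Q_j$ have the same prior as $P_j$, and conditional densities $q_j(\cdot\mid\tilde m_t)$ with $\tilde m_t=\phi^T\tilde{\mathbf X}_t$.

We have $\int e^{ms}f_0\le e^{\mathcal Im^2/2}$. In Section 4.1 this is an equality. In Section 4.2, $s$ is odd, $|s|\le2$ and $\mathcal I\ge4/3$, so
$$\int s^{2k}f_0\le4^{k-1}\mathcal I\le(2k-1)!!\,\mathcal I^k.$$
Together with symmetry, this shows that $q_j$ has mass at most one. For $|m|\le1$, the missing mass is $O(m^2w^3+\iota m^4)$. Here $\iota=0$ in Section 4.1 and $\iota=1$ in Section 4.2.

We claim that $\|P_j-Q_j\|_1\to0$. Put $m_t=\phi^T\mathbf X_t$. Under $P_j$, flatness and the exponential tails of the errors give $\max_t|m_t|\lesssim\tau$. Also $|\mathcal T|=O_p(nw)$, so flatness gives
$$\sum_t(m_t-\tilde m_t)^2\lesssim\tau^2w^2|\mathcal T|\lesssim pw^3.$$

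Let $|m|\le w/2$. On $[-w,w]$, the densities $f_j(x-m)$ and $q_j(x\mid m)$ are bounded below and differ by $O(w^2)$. Outside this interval their log ratio is $O(\iota m^2)$, up to a negligible term. Moreover, $m\mapsto q_j(\cdot\mid m)^{1/2}$ is Lipschitz from $[-1,1]$ to $L^2$, with squared constant $C(1+\rho^2h^{-3})\lesssim1$.

Hence the conditional affinities $\alpha_t=\int\{f_j(x-m_t)q_j(x\mid\tilde m_t)\}^{1/2}dx$ satisfy
$$\sum_t(1-\alpha_t)\lesssim nw^5+pw^3+\iota n\tau^4\lesssim n^{-c}.$$

The claim follows by the usual Hellinger argument [12], which we recall. Stop, predictably, just before $\sum(1-\alpha_t)$ exceeds $\eta$. Let $Y$ be the square root of the stopped likelihood ratio. Then $EY^2\le1$. Also $EY\ge1-\eta$, because $Y/\prod\alpha_t$ has mean one. So $E(Y-1)^2\le2\eta$. Thus $dQ_j/dP_j\to1$ in probability, and Scheffé's lemma applies.

*Step 3: reduction to a second moment.* The pair $(\phi,\tilde X)$ has the same distribution under $Q_0$ and $Q_1$. Given this pair, the $X_t$ with $t\in\mathcal T$ are independent. Under $Q_0$ they are uniform on $[-w,w]$, and we write $E_U$ for this expectation. Under $Q_1$ their likelihood ratio is
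$$L_\phi=\prod_{t\in\mathcal T}\{1+g(X_t-\phi^T\tilde{\mathbf X}_t)\}.$$

Given $\tilde X$ alone, $\phi$ is normal with precision matrix $\epsilon\mathcal I\sigma^2nI_p+\mathcal I\sum\tilde{\mathbf X}_t\tilde{\mathbf X}_t^T$. Under $P_0$,
$$\Big\|n^{-1}\sum_t\tilde{\mathbf X}_t\tilde{\mathbf X}_t^T\Big\|\le\sigma^2+o_p(1).$$
Indeed, (A.2) gives this bound for $Z$ in place of $\tilde X$. The filter from $Z$ to $X$ commutes with lags and has norm $1+o(1)$. The corresponding matrix for $X-\tilde X$ has trace $O_p(pw^3)=o_p(1)$.

Put $v=(1-\epsilon)/(\mathcal I\sigma^2)$. With probability tending to one, the conditional covariance of $\phi$ is at least $vI_p/n$. The conditional law is then a mixture over $\mu$ of the laws of $\mu+\zeta$, where $\zeta\sim N(0,vI_p/n)$. By convexity and Step 2, it suffices to prove that
$$\sup_\mu E_U|E_\zeta L_{\mu+\zeta}-1|\to0\quad\text{in }P_0\text{-probability}.\tag{A.6}$$

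Let
$$R(y)=(2w)^{-1}\int_{-w}^wg(x)g(x+y)\,dx.$$
By Poisson summation, $R$ is a nonnegative combination of functions $\cos\lambda y$ with $1\le h|\lambda|\le C$. Also $R(0)\sim\Lambda/\{2nwf_0(0)\}$, and
$$E_UL_\phi L_{\phi'}=\Pi(\phi-\phi'),\qquad \Pi(u)=\prod_{t\in\mathcal T}\{1+R(u^T\tilde{\mathbf X}_t)\}.$$

Let $\mathcal G$ be an event of $P_0$-probability tending to one on which $\phi$ is flat, $\max|m_t|\le\tau n^{o(1)}$ and $|\mathcal T|=\{1+o(1)\}2nwf_0(0)$. Truncate by setting
$$L_\zeta^*=\min\{L_{\mu+\zeta},\,e^{(1-\epsilon)pb_n/2}\}\,1(\zeta\text{ is flat}).$$
On $\mathcal G$, under the law with density $L_\phi$, the variable $\log L_\phi$ has mean $\{1+o(1)\}\Lambda/2$ and variance $O(\Lambda)$. Its distribution does not depend on $\phi$, by periodicity. Chebyshev's inequality and (4.1) give $E_UE_\zeta L_\zeta^*\to1$, uniformly in $\mu$.

Let $\zeta'$ be an independent copy of $\zeta$, and put $u=\zeta-\zeta'$. Then $|u|^2=2v\tau^2Y$ with $Y\sim\chi_p^2/p$, and
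$$P(Y\le y)\le(ye^{1-y})^{p/2},\qquad 0<y<1.$$
For $y_n=(\log n)^{-1+\epsilon/2}$, this gives $e^{(1-\epsilon)pb_n/2}P(Y<y_n)\to0$. Therefore, on $\mathcal G$,
$$0\le\sup_\mu E_U(E_\zeta L_\zeta^*-1)^2\le E_{\zeta,\zeta'}\{\Pi(u);\ Y\ge y_n,\ \zeta,\zeta'\text{ flat}\}-1+o(1).\tag{A.7}$$

*Step 4: the second moment.* Put $\theta=(1-\epsilon)^2/(a^2\mathcal I)$, so that $\theta(1-\epsilon)>1$. We show that, uniformly over flat $\zeta$ and $\zeta'$,
$$E_{P_0}1_{\mathcal G}\Pi(u)\le\{1+o(1)\}\exp(2\Lambda\tau^{\theta Y}).\tag{A.8}$$
Fix a flat $\phi$. Put $R_t=R(u^T\tilde{\mathbf X}_t)$, and let $\pi_t$ be the conditional probability that $t\in\mathcal T$ given the past. Then $\Pi(u)/\prod_t(1+\pi_tR_t)$ is the terminal value of a martingale with mean one. Its second moment is at most
$$\exp\{CnwR(0)^2\}\le\exp\{C\Lambda^2/(nw)\}\to1,$$
since $\Lambda\lesssim n^{1/3}$.

Put $\bar\pi=\int_{-w}^wf_0$ and $\Phi=\bar\pi\sum_tR(u^T\mathbf X_t)$. By symmetry, $|\pi_t-\bar\pi|\le Cwm_t^2$. The function $R$ has Lipschitz constant $CR(0)/h$. By flatness, on $\mathcal G$,
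$$\Big|\sum_t\pi_tR_t-\Phi\Big|\le n^{o(1)}\Lambda(\tau^2+w^{3/2})\to0.$$
The Cauchy–Schwarz inequality now gives $E1_{\mathcal G}\Pi(u)\le\{1+o(1)\}(Ee^{2\Phi})^{1/2}$.

As a function of the errors, $\Phi$ has Euclidean Lipschitz constant at most $\Lambda n^{-1/2+o(1)}\to0$, again by flatness. The density $f_0$ is log-concave, so its product measures satisfy a Poincaré inequality with a constant independent of the dimension [1]. By [2], a function $\Phi$ with Lipschitz constant $l<1/C$ then satisfies
$$Ee^{\Phi-E\Phi}\le(1+Cl)/(1-Cl).$$
Hence $(Ee^{2\Phi})^{1/2}\le\{1+o(1)\}e^{E\Phi}$.

Except at the first $p$ times, the coefficients of $u^T\mathbf X_t$ as a linear form in the errors are within $O(\tau\log n)|u|$ of $u$ in $\ell^2$. Their maximum is therefore $o(h)$. Expanding $\log\mathcal Ff_0$ at zero gives, for $1\le h|\lambda|\le C$,
$$|Ee^{i\lambda u^T\mathbf X_t}|\le\exp\{-(1-\epsilon)\sigma^2|u|^2/(2h^2)\}=\tau^{\theta Y}.$$
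Thus $E\Phi\le2\Lambda(\tau^{\theta Y}+p/n)$. Since $\Lambda p/n\to0$, (A.8) follows.

It remains to integrate (A.8). For $Y\ge1-\epsilon$, the exponent tends to zero, because $\Lambda=\tau^{-1}n^{o(1)}$. For $y_n\le Y<1-\epsilon$, the exponent is at most
$$2pb_n\exp\{-c(\log n)^{\epsilon/2}\}=o(p),$$
while this range has probability at most $e^{-cp}$. Hence the expectation of the right side of (A.7) on $\mathcal G$ tends to zero. Since $L_\zeta^*\le L_{\mu+\zeta}$ and $E_UE_\zeta L_\zeta^*\to1$, this proves (A.6). ∎

### A.4. Proof of Theorem 2

By Lemma 1, the two error probabilities of any test between the mixtures have sum at least $1-o(1)$. Up to negligible terms, $F_\pm(0)=1/2\pm\rho G(0)$. If $|\bar F(0)-F(0)|\le(1-\delta)^5r_n$, then by (4.1) the sign of $\bar F(0)-1/2$ identifies the hypothesis. This proves the assertion for $F$.

For $F_n$, construct $\hat F_L$ with the least squares pilot, an even kernel and bandwidth $(1+\delta)h_n$. In both examples $a<1$, so convolution with this kernel annihilates $G(\cdot/h)$. By symmetry it leaves $F_0(0)$ unchanged. Lemma A.4 gives, under $f_\pm$,
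$$F_n(0)-\hat F_L(0)=\pm\rho G(0)+o_p(r_n).$$
Now use the sign of $\bar F(0)-\hat F_L(0)$ as the test. Since $\delta$ is arbitrary, the theorem follows. ∎

### A.5. Proofs of Corollaries 1 and 2

Adding or removing $k=o(n)$ errors changes $F_n$ by $O_p(\sqrt k/n)=o_p(n^{-1/2})$. Also $\mathcal P_p\subset\mathcal P_{p'}$ when $p\le p'$.

If $p=o(p_n^*)$, put $p'=\max\{p,\lceil p_n^*/\log n\rceil\}$. Regard the data as an AR($p'$) sample of size $n+p-p'\sim n$. Theorem 1 and (2.1) give oracle efficiency.

If $p\ge cp_n^*$ along a subsequence, apply Theorem 2 and (2.1) in the same way to the subclass of order $p'=\lfloor cp_n^*\rfloor$. No estimator is oracally efficient on that subclass. This proves Corollary 1.

Corollary 2 follows from Corollary 1 and the two theorems, because the law of $\sqrt n\|F_n-F\|$ is the same for all continuous $F$. ∎

### A.6. Proof of Proposition 1

Let $f_0$ be the standard normal density. Take $\phi=0$ and
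$$f(x)\propto f_0(x)\{1+\tau^\beta\cos(x/\tau)\}.$$
For large $n$ this pair belongs to $\mathcal P_p$, and $\sigma^2\to1$. Put $k(x)=f_0(x)\cos(x/\tau)$. Uniformly in $y$, and up to a negligible term,
$$Ek(Z_t-y)=\frac{\tau^\beta}{4\sqrt\pi}\,e^{-y^2/4}\cos(y/\tau).\tag{A.9}$$
In particular, $\int k\,dF_n=\tau^\beta\{1+o_p(1)\}/(4\sqrt\pi)$.

By (A.2), the Yule–Walker matrix is within $o_p(1)$ of $I_p$ in operator norm. The vector of sample autocovariances differs from $n^{-1}\sum_{t=1}^nZ_t\mathbf X_t$ by $O_p(p/n)$. The proof of Lemma A.3 therefore shows that the Yule–Walker estimate satisfies $|\hat\phi|=\tau\{1+o_p(1)\}$.

Apply Freedman's inequality on an $n^{-3}$-net of the unit ball of coefficients. It allows each summand of $\int k\,d\hat F$ to be replaced by its conditional mean, with total error $O_p(\tau\sqrt{\log n})=o_p(\tau^\beta)$. Use (A.9), the bound $n^{-1}\sum|\hat\phi^T\mathbf X_t|=O_p(\tau)$, and the fact that the smoothing kernel is a probability measure. This gives
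$$\int k\,d\hat F\le\frac{\tau^\beta}{4\sqrt\pi}\Big\{\Big|n^{-1}\sum_{t=1}^ne^{i\hat\phi^T\mathbf X_t/\tau}\Big|+o_p(1)\Big\}.$$

Since $\beta<1$, we have $p\le n^{1/2-c}$. Bernstein's inequality on the same net shows that $n^{-1}\sum e^{iu^T\mathbf X_t/\tau}$ is uniformly within $o_p(1)$ of its mean. By (A.5), whose proof holds for all $\beta$, that mean has modulus at most $1-c$ when $|u|\ge\tau/2$.

Hence $\int k\,d(F_n-\hat F)\ge c\tau^\beta$ with probability tending to one. As $\int|k'|\le C/\tau$, integration by parts gives $\|\hat F-F_n\|\ge c\tau^{1+\beta}$. ∎
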